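# SHARP EIGENGAP THRESHOLDS FOR REUSABLE SCHRÖDINGER BRIDGES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Schrödinger bridges with a common reference can sometimes be computed from one small problem on coarse cells. How much separation of time scales does this require? We answer this question for reversible references with bounded positive transition densities, at horizons long compared with the fast relaxation time multiplied by the squared logarithmic range of the kernel. Suppose the generator has an eigengap after its $B$-th eigenvalue. A large constant gap ratio yields $B$ positive features that approximate every kernel entry in relative error, and hence every bridge. Cells require more. For endpoints with bounded density inside each metastable cell and arbitrary cell weights, $B+1$ cells suffice once the ratio is large compared with $\log B$ in forward Kullback–Leibler (KL) divergence, or $\log^2B$ in reverse KL. For arbitrary endpoints on a large part of each cell, the threshold is $B$. All three thresholds are sharp in the worst case. Below the first, even $\exp(B^c)$ cells can fail. The constants are universal, and the guarantees include bridges that force rare transitions.

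## 1 INTRODUCTION

A Schrödinger bridge steers a reference process between two prescribed laws at minimal entropy cost. Anonymous (2027) showed how repeated queries can share their work: solve for the masses exchanged between coarse cells, then restore the prescribed laws inside the cells. This *conditional lift* is accurate when the log-kernel is uniformly close to a coarse interaction plus single-endpoint terms.

That paper derives its condition for slow–fast models with given fibers, with model-dependent constants. Its molecular experiments use spectral partitions instead. There the uniform KL bound lies between 5 and 11, while the median errors lie between 0.02 and 0.24 (its Table 7). Does a spectral gap alone make bridges reusable, and how large must it be?

The difficulty is that a gap most directly controls absolute errors. A query may place all its mass on transitions of exponentially small reference probability, and the pairing of its endpoints then depends on ratios of very small numbers.

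We obtain relative estimates by looking at the midpoint of the bridge. Even under rare conditioning, the square root of the midpoint density has small Dirichlet energy. Geometric averages over the metastable wells therefore factor the kernel into $B$ positive terms. Each factor is nearly superharmonic and may have a heavy upper tail within a well. A single-endpoint term, which fixed marginals cannot detect, removes all $B$ tails above a height of order $B^2$. Integrating up to that height costs $\log B$, and an expander example shows that this cost is unavoidable.

**The contributions are threefold.** Let $\theta$ be the inverse gap ratio plus the horizon term in (1), and assume that the bounds below are small.

1. We construct $B$ positive features with KL error $O(\theta^2)$ for every query (Theorem 4.1).
2. We construct $B+1$ cells with forward error $O(\theta\log B)$ and reverse error $O(\theta\log^2B)$ for endpoints of bounded density within the metastable cells. The error is $O(\theta B)$ for all endpoints supported on a retained fixed fraction of these cells (Theorems 5.1 and 5.2).
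3. We prove matching thresholds against every partition and every coarse coupling (Theorem 5.3).

## 2 Related Work

Metastability theory connects small eigenvalues to long-lived sets (Davies, 1982; Bovier et al., 2002). Markov state models turn these sets into reduced dynamics (Deuflhard & Weber, 2005), with error bounds in absolute norms (Sarich et al., 2010; Fornace & Lindsey, 2025). Bridge queries need relative bounds. Positive features are known to accelerate Sinkhorn scaling (Scetbon & Cuturi, 2020); here their existence and number follow from the spectrum.

Higher-order Cheeger inequalities construct sparse cuts from eigenvalues (Lee et al., 2014; Kwok et al., 2013; Oveis Gharan & Trevisan, 2014; Li, 2026). We need an auxiliary gap version, Lemma B.2, whose smoothing step follows an idea of Kun (2016). Our $\log B$ does not come from finding the wells: it persists when they are given.

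The time-regularity estimate in Lemma B.3 has close precedents in Sağlam (2018), Conforti & Tamanini (2021), and arXiv:2612.09973. We prove the form we use. Lemma B.5 adapts the logarithmic and truncation estimates of Moser (1961). The conditional lift, the moment inequality behind Lemma B.1, and the use of two-point queries come from Anonymous (2027).

## 3 Problem setup

Let $(\mathsf X,m)$ be a standard Borel probability space. The reference is a strongly continuous symmetric Markov semigroup $P_t=e^{tL}$ on $L^2(m)$. Its transition densities $k_t$ relative to $m$ are symmetric, satisfy Chapman–Kolmogorov pointwise, and obey $0<\inf k_t\le\sup k_t<\infty$ for $t>0$. Irreducible reversible finite chains qualify, as do smooth reversible elliptic diffusions on compact connected manifolds.

Write $0=\lambda_1<\lambda_2\le\cdots$ for the eigenvalues of $-L$. Fix $2\le B<\dim L^2(m)$ and a horizon $T$, and put

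$$\lambda=\lambda_{B+1},\qquad \delta=\frac{\lambda_B}{\lambda},\qquad \Lambda=1+\log\frac{\sup k_{T/4}}{\inf k_{T/2}},\qquad \theta=\delta+\frac{\Lambda^2}{\lambda T}.\tag{1}$$

The range $\Lambda$ is nonincreasing in $T$, so $\theta\to\delta$ as $T\to\infty$. Rare transitions enter only through their logarithm. For example, if $\lambda\asymp1$ and the densities lie between $e^{-\beta}$ and $e^{\beta}$, the horizon term is small once $T\gg\beta^2$. This can be far below the waiting time for a transition. Throughout, $c$ and $C$ denote small and large universal constants.

For a kernel $K$ with bounded logarithm and laws $\mu,\nu$, exactly one coupling $\gamma_K$ has density $e^{u(x)+v(y)}K(x,y)$ relative to $\mu\otimes\nu$ with $u,v$ bounded (Nutz, 2022). It minimizes $\mathrm{KL}(\gamma\|\mu\otimes\nu)-\int\log K\,d\gamma$. The bridge coupling is $\gamma^\star=\gamma_{k_T}$.

Given a partition $q$, let $\mu_a,\nu_b$ be the endpoint laws conditioned on its cells. A *conditional lift* is a coupling

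$$\widehat\gamma=\sum_{a,b}\Gamma_{ab}\,\mu_a\otimes\nu_b,$$

where $\Gamma$ couples the cell masses. If $\Gamma$ is the Sinkhorn scaling of a positive matrix $W$, then $\widehat\gamma=\gamma_K$ for $K(x,y)=W_{q(x)q(y)}$. We call $\mathrm{KL}(\widehat\gamma\|\gamma^\star)$ the forward error. Attaching the same conditional reference paths to both couplings preserves both KL directions, so all bounds also hold for path laws.

## 4 A constant eigengap exposes B positive states

Put $P=P_{1/\lambda}$. The *escape probability* of a set $A$ is $\mathrm{esc}(A)=\int P(x,A^c)\,m(dx\mid A)$. A *well system* consists of disjoint sets $A_1,\dots,A_B$ of positive measure with

$$\mathrm{esc}(A_a)\le\eta:=14000\,\delta.$$

Let $\varphi_a$ be the positive top eigenfunction of $P$ restricted to $A_a$, extended by zero and normalized in $L^2(m)$. Set $\pi_a=\varphi_a^2m$ and define

$$\chi_a(x)=\exp\int\log\frac{k_{T/2}(x,z)}{\varphi_a(z)}\,\pi_a(dz),\qquad \widehat k(x,y)=\sum_{a=1}^B\chi_a(x)\chi_a(y).\tag{2}$$

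**Theorem 4.1** (Uniform positive factorization). *If $\theta\le c$, a well system exists. For every well system,*

$$(1-C\theta)\,k_T(x,y)\le\widehat k(x,y)\le k_T(x,y)\qquad\text{for all }x,y.\tag{3}$$

*For every pair $\mu,\nu$, both KL directions between $\gamma_{\widehat k}$ and $\gamma^\star$ are at most $C\theta^2$.*

**Why it holds.** With $f=k_{T/2}(x,\cdot)$ and $g=k_{T/2}(y,\cdot)$, we have $k_T(x,y)=\|\sqrt{fg}\|^2$. The function $\sqrt{fg}$ has small energy relative to its own norm, however small that norm is. It is therefore close to a combination of the $\varphi_a$. Geometric means estimate the coefficients and separate $x$ from $y$ exactly (Appendix B.4).

Spectral truncation also gives an accurate rank-$B$ kernel at these horizons, but its factors change sign. Positivity makes $\gamma_{\widehat k}$ a mixture of $B$ product laws, and the next section depends on it.

## 5 Cells require a gap that grows with B

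Given a well system, define the cells

$$\mathsf C_a=\{x\in A_a:\ 4m(A_a)\varphi_a(x)^2\ge1\}\quad(1\le a\le B),\qquad \mathsf C_0=\mathsf X\setminus\textstyle\bigcup_{a\ge1}\mathsf C_a.$$

They do not depend on $T$. For $\delta\le c$, the transition cell has $m(\mathsf C_0)\le C\delta$ (Lemma B.4). With $\pi_0=m$, define the coarse kernel

$$\bar\chi_{aj}=\exp\int\log\chi_j\,d\pi_a,\qquad W_{ab}=\sum_{j=1}^B\bar\chi_{aj}\bar\chi_{bj}\qquad(0\le a,b\le B).\tag{4}$$

### 5.1 Two guarantees for one coarse kernel

Here $\widehat\gamma$ is the lift for these cells and this $W$. Call $\mu$ *$(M,\tau)$-warm* if some set $G\subset\mathsf C_1\cup\dots\cup\mathsf C_B$ has $\mu(G)\ge1-\tau$ and

$$\mu(E)\le M\,\mu(\mathsf C_a)\,m(E\mid\mathsf C_a)\qquad\text{for all }a\ge1,\ E\subset G\cap\mathsf C_a.$$

The weights $\mu(\mathsf C_a)$ are unrestricted. In particular, a query between the equilibria of any two metastable cells has $M=1$ and $\tau=0$.

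**Theorem 5.1** (Warm queries). *Let $M\ge1$ and $M\theta\log B\le c$. If $\mu$ and $\nu$ are $(M,\tau)$-warm, then*

$$\mathrm{KL}(\widehat\gamma\|\gamma^\star)\le C(M\theta\log B+\Lambda\tau),\qquad \mathrm{KL}(\gamma^\star\|\widehat\gamma)\le C(M\theta\log B+\Lambda\tau)\log B.$$

**Theorem 5.2** (Arbitrary queries on retained states). *Let $0<\alpha<1$ and $B\theta/\alpha\le c$. There are sets $\mathsf C_a'\subset\mathsf C_a$, $1\le a\le B$, chosen before the queries, with $m(\mathsf C_a'\mid\mathsf C_a)\ge1-\alpha$ and the following property. For all $\mu,\nu$ supported on their union, both KL directions between $\widehat\gamma$ and $\gamma^\star$ are at most $CB\theta/\alpha$.*

**Why they hold.** On each well, a normalized feature has log-variance $O(\theta)$. A union bound over the features gives Theorem 5.2. Its upper tail is roughly $\theta/s$, so each doubling of $s$ may add $\theta$ to its mean. An endpoint potential truncates all features at height $2B^2$ at total cost $O(\theta)$, which gives Theorem 5.1 (Appendix B.5).

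### 5.2 A converse for every partition

**Theorem 5.3** (The thresholds are sharp). *Let $B$ be sufficiently large.*

*(a) For each $d\in[B^{-1/8},1/\log B]$, there are a finite reversible reference, a horizon with $\theta\le d$, a well system, and one query with $(1,0)$-warm endpoints for which the following holds. Every conditional lift through any partition into at most $\exp(B^c)$ cells satisfies*

$$\|\widehat\gamma-\gamma^\star\|_{\rm TV}\ge cd\log B,\qquad \mathrm{KL}(\widehat\gamma\|\gamma^\star)\ge cd\log B,\qquad \mathrm{KL}(\gamma^\star\|\widehat\gamma)\ge cd\log^2B.$$

*(b) For each integer $2\le s\le(B-1)/2$, there are a finite reversible reference, a horizon with $\theta\le s/B$, and a well system for which the following holds. Retain at least half the mass of each well, and use any partition with fewer than $\frac12\binom{B-1}{s}$ cells. Then some query on two retained states per side has total-variation error at least $1/7$ for every conditional lift.*

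Part (a) matches both rates in Theorem 5.1 for $M=1$, $\tau=0$, even if the partition is chosen after the query. Part (b) with $s=2$ shows that order $B^2$ cells can already be necessary when $\theta\le2/B$.

The mechanism in (a) is early escape. A walk on an expander leaves at rate about $d$ and enters one of $B-1$ deep wells. With probability about $d\log B$, it leaves so early that its starting point still narrows the destination to $\sqrt B$ candidates. There are too many different candidate lists for a partition to record.

## 6 An offline/online solver

For a reference on $N$ states, the proofs give the following procedure.

*Offline stage.*
1. Choose $B$ at an eigengap and construct wells by Lemma B.2.
2. Compute the features (2), the cells, and the matrix (4).

*Online stage.*

3. For a query covered by Theorem 5.1 or 5.2, scale $W$ and lift. With $I$ Sinkhorn iterations, this costs $O(N+IB^2)$.
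4. For any other query, scale $\widehat k$ in factored form. This costs $O(INB)$ and is covered by Theorem 4.1.

Both converged outputs have exactly the prescribed marginals.

## 7 Conclusion

For reversible references at sufficiently long horizons, an eigengap makes bridges reusable without a prescribed slow–fast structure. Positive features need only a constant gap ratio. Conditional lifts need ratios of order $\log B$, $\log^2B$, or $B$, according to the error measure and the query class. The constants are not optimized and do not certify the molecular examples of Anonymous (2027) numerically. We do not claim that the horizon term in (1) is sharp, and nonreversible references are not covered.

## REFERENCES

Anonymous. Reusable Schrödinger bridges from coarse endpoint interactions. ICLR submission, 2027.

A. Bovier, M. Eckhoff, V. Gayrard, and M. Klein. Metastability and low lying spectra in reversible Markov chains. *Comm. Math. Phys.*, 2002.

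G. Conforti and L. Tamanini. A formula for the time derivative of the entropic cost and applications. *J. Funct. Anal.*, 2021.

E. B. Davies. Metastable states of symmetric Markov semigroups II. *J. London Math. Soc.*, 1982.

P. Deuflhard and M. Weber. Robust Perron cluster analysis in conformation dynamics. *Linear Algebra Appl.*, 2005.

M. Fornace and M. Lindsey. An approximation theory for Markov chain compression. arXiv:2506.22918, 2025.

S. Hoory, N. Linial, and A. Wigderson. Expander graphs and their applications. *Bull. AMS*, 2006.

G. Kun. On sofic approximations of property (T) groups. arXiv:1606.04471, 2016.

T. C. Kwok, L. C. Lau, Y. T. Lee, S. Oveis Gharan, and L. Trevisan. Improved Cheeger's inequality. *STOC*, 2013.

J. R. Lee, S. Oveis Gharan, and L. Trevisan. Multiway spectral partitioning and higher-order Cheeger inequalities. *J. ACM*, 2014.

Y. Li. A sharp higher-order Cheeger inequality. arXiv:2609.35369, 2026.

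*Li–Yau inequalities on Dirichlet spaces.* arXiv:2612.09973, 2026.

J. Moser. On Harnack's theorem for elliptic differential equations. *Comm. Pure Appl. Math.*, 1961.

M. Nutz. *Introduction to entropic optimal transport.* Lecture notes, 2022.

S. Oveis Gharan and L. Trevisan. Partitioning into expanders. *SODA*, 2014.

M. Sağlam. Near log-convexity of measured heat in (discrete) time and consequences. *FOCS*, 2018.

M. Sarich, F. Noé, and C. Schütte. On the approximation quality of Markov state models. *Multiscale Model. Simul.*, 2010.

M. Scetbon and M. Cuturi. Linear time Sinkhorn divergences using positive features. *NeurIPS*, 2020.

# Appendix

## A Notation and conventions

Norms and inner products are those of $L^2(m)$. Put $\Psi(t)=t-1-\log t$, $w(dx\,dy)=m(dx)P(x,dy)$, and

$$D(f)=\langle f,(I-P)f\rangle=\tfrac12\iint(f(x)-f(y))^2\,dw,\qquad \partial A=D(1_A)=\mathrm{esc}(A)\,m(A).$$

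The first $B$ eigenvalues of $I-P$ are at most $\delta$, and the others are at least $1-e^{-1}$. If $\Pi$ projects onto the first $B$ eigenfunctions, then $\|f-\Pi f\|^2\le2D(f)$.

We use two standard facts (Lee et al., 2014, Lemmas 2.1–2.2), whose proofs apply with integrals in place of sums.

- Disjointly supported functions satisfy $D(\sum f_i)\le2\sum D(f_i)$.
- Every nonzero $v\ge0$ has a level set $S\subset\{v>0\}$ of positive measure with $\mathrm{esc}(S)\le\sqrt{2D(v)}/\|v\|$.

In Sections B.2–B.5, $\theta$ is below a sufficiently small universal constant. Lemmas B.2 and B.4 use only that $\delta$ is small.

## B Proofs and theoretical details

### B.1 From residuals to bridge error

**Lemma B.1** (Comparison). *Let $\gamma=\gamma_K$ and $\gamma'=\gamma_{K'}$ have the same marginals. Put $z=\log(K/K')-u(x)-v(y)$ with $u,v$ bounded, and suppose that $z\le Z$ holds $\gamma'$-almost surely, where $Z\ge1$. Then*

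$$\mathrm{KL}(\gamma'\|\gamma)\le\mathbb E_{\gamma'}\Psi(e^z),\qquad \mathrm{KL}(\gamma\|\gamma')\le4eZ\,\mathbb E_{\gamma'}\Psi(e^z).$$

*Proof.* Call the two divergences $F$ and $G$. The function $\log(d\gamma/d\gamma')-z$ is a sum of single-endpoint terms, so $F+G=\mathbb E_\gamma z-\mathbb E_{\gamma'}z$. The entropy inequality $t\mathbb E_\gamma z\le G+\log\mathbb E_{\gamma'}e^{tz}$ gives

$$tF+(t-1)G\le\mathbb E_{\gamma'}\Psi(e^{tz}).$$

Take $t=1$, and then $t=1+1/Z$. For the latter, the identity $\Psi(e^z)=z^2\int_0^1(1-s)e^{sz}ds$ gives $\Psi(e^{tz})\le4e\Psi(e^z)$. □

### B.2 Wells and time regularity

**Lemma B.2** (Wells). *If $\delta\le c$, a well system exists.*

*Proof.* Start from the single set $\mathsf X$ and alternate the following two steps.

*Splitting.* Suppose $A_1,\dots,A_n$ are disjoint, $n<B$, and $\mathrm{esc}(A_i)\le\eta$. Choose a unit vector $f=\Pi f$ orthogonal to all $1_{A_i}$. Let $t_i$ be a median of $f$ on $A_i$, so that $\sum t_i^2m(A_i)\le2$. Then $u=f-\sum t_i1_{A_i}$ has $\|u\|\ge1$ and $D(u)\le2\delta+8\eta\le10\eta$.

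Since $D(u_+)+D(u_-)\le D(u)$, one of $u_\pm$ has a level set $S$ with $\mathrm{esc}(S)\le\xi:=\sqrt{20\eta}$. By the choice of medians, $m(S\cap A_i)\le m(A_i)/2$ for all $i$.

Call $A_i$ *damaged* if $w((A_i\cap S)\times(A_i\setminus S))>\xi m(A_i)$. The damaged sets have total mass at most $\partial S/\xi\le m(S)$. Removing them from $S$ leaves a set $S'$ with $m(S')\ge m(S)/2$ and $\partial S'\le(\xi+\eta)m(S)$.

Keep each damaged $A_i$. Replace every other $A_i$ by $A_i\setminus S$, which has at least half its mass and boundary at most $(\xi+\eta)m(A_i)$. Together with $S'$, these are $n+1$ disjoint sets with escape probability at most $2(\xi+\eta)\le11\sqrt\eta$.

*Smoothing.* Suppose a disjoint family has escape probabilities at most $\sigma\le1/192$. For each member $A$, put $u=P^61_A$. The spectral theorem gives

$$\|u-1_A\|^2\le6\sigma m(A),\qquad D(u)\le\beta m(A),\qquad \beta=\delta+e^{-12}\sigma.$$

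Thus $H=\{|u-1_A|\ge1/4\}$ has mass at most $96\sigma m(A)\le m(A)/2$.

Choose $s$ uniformly in $(1/2,3/4)$. The set $A'=\{u>s\}$ contains $A\setminus H$, and it separates $x$ from $y$ with probability at most $4|u(x)-u(y)|$. If neither point lies in $H$, separation requires $|u(x)-u(y)|\ge1/2$, so its probability is at most $4|u(x)-u(y)|^2$. Cauchy–Schwarz on the remaining pairs gives

$$\mathbb E\,\partial A'\le4D(u)+4\sqrt{m(H)D(u)}.$$

For some $s$, therefore,

$$\mathrm{esc}(A')\le8\beta+80\sqrt{\sigma\beta}\le\sigma/4+6408\beta\le\sigma/2+6500\delta.$$

The new sets are disjoint because the functions $u$ sum to at most one.

For small $\delta$ we have $11\sqrt\eta\le1/192$. After each split, finitely many smoothing steps restore the bound $\eta=14000\delta$. We can thus continue until $n=B$. □

**Lemma B.3** (Time regularity and midpoint energy). *Put $\kappa=5\Lambda/(\lambda T)$. For all $x,y$, the functions $f=k_{T/2}(x,\cdot)$ and $g=k_{T/2}(y,\cdot)$ satisfy*

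$$|Pf-f|\le\kappa f,\qquad D(\sqrt{fg})\le8\theta\langle f,g\rangle.\tag{5}$$

*Proof.* First let $Q$ be any $m$-reversible Markov kernel, let $\mathcal A=Q-I$, and let $f,g$ be any positive functions with bounded logarithms. Write $h=\sqrt{fg}$, $\Theta=\frac12\log(g/f)$, and $\Delta=\Theta(z')-\Theta(z)$, so that $f(z)g(z')=h(z)h(z')e^\Delta$. Integrating against $m(dz)Q(z,dz')$, put

$$J=\iint h(z)h(z')(\cosh\Delta-1)\ge0,\qquad E=-\langle h,\mathcal Ah\rangle\ge0.$$

Symmetrization and the inequality $\Delta\sinh\Delta\ge2(\cosh\Delta-1)$ give

$$\langle f,\mathcal Ag\rangle=J-E,\qquad S:=\langle\Theta,g\mathcal Af-f\mathcal Ag\rangle=\iint h(z)h(z')\Delta\sinh\Delta\ge2J.\tag{6}$$

For positive $u,v$ with bounded logarithms, let $Y(s)=\langle u,e^{s\mathcal A}v\rangle$. Apply (6) to $f_t=e^{t\mathcal A}u$ and $g_t=e^{(s-t)\mathcal A}v$. For all $t\in[0,s]$ we have $\langle f_t,g_t\rangle=Y(s)$ and $\langle f_t,\mathcal Ag_t\rangle=Y'(s)$. Hence

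$$\frac d{dt}\langle f_tg_t,\Theta_t\rangle=S-Y'(s)\ge J+E\ge|Y'(s)|.$$

Jensen's inequality bounds the two boundary terms:

$$\langle f_sg_s,\Theta_s\rangle\le\frac Y2\log\frac{\|v\|^2}Y,\qquad -\langle f_0g_0,\Theta_0\rangle\le\frac Y2\log\frac{\|u\|^2}Y.$$

Thus $H=\log(\|u\|\|v\|/Y)\ge0$ satisfies $s|H'(s)|\le H(s)$. In other words, $H(s)/s$ is nonincreasing and $sH(s)$ is nondecreasing, so

$$|H(s')-H(s)|\le\frac{s'-s}{s}H(s)\qquad(0<s\le s').\tag{7}$$

Inequality (7) is invariant under rescaling time. It therefore holds for the generators $(P_r-I)/r$, and the spectral theorem extends it to $L$ as $r\to0$.

Take $u=k_{T/8}(x,\cdot)$, $v=k_{T/8}(z,\cdot)$, $s=T/4$, and $s'=s+1/\lambda$. Then $H(s)\le\Lambda$, and (7) gives $|\log(Pf/f)(z)|\le4\Lambda/(\lambda T)$ for the $f$ in the statement. This proves the first claim.

Finally, apply (6) with $Q=P$ and the stated $f,g$. We have $|\Theta|\le\Lambda/2$ and $|g\mathcal Af-f\mathcal Ag|\le2\kappa fg$. Consequently,

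$$D(h)=J-\langle f,\mathcal Ag\rangle\le(\kappa\Lambda/2+\kappa)\langle f,g\rangle\le8\theta\langle f,g\rangle.\qquad\square$$

### B.3 Estimates inside a well

The restriction of $P$ to $A_a$ is compact, with a kernel bounded above and away from zero. Its top eigenvalue $p_a$ is at least $1-\eta$. The eigenvalue equation defines $\varphi_a$ pointwise on $A_a$, where it has bounded logarithm. The Markov kernel

$$Q_ah=\frac{P(\varphi_ah)}{p_a\varphi_a}$$

on $A_a$ is reversible for $\pi_a$. Let $D_a$ be its Dirichlet form, and let $\mathcal U=\mathrm{span}(\varphi_1,\dots,\varphi_B)$.

**Lemma B.4** (Local equilibria). *For all $h$ and $1\le a\le B$,*

$$\mathrm{Var}_{\pi_a}h\le4D_a(h),\qquad \mathrm{dist}(h,\mathcal U)^2\le4D(h)+8\eta\|h\|^2.\tag{8}$$

*Moreover, $m(\cdot\mid\mathsf C_a)\le8\pi_a$ and $m(\mathsf C_0)\le36\eta$.*

*Proof.* Suppose the second eigenvalue of $P$ on $A_a$ exceeded $0.7$. Its top two eigenfunctions and the other $\varphi_b$ would span a space of dimension $B+1$ on which $D(h)\le0.6\|h\|^2$. This contradicts $1-e^{-1}>0.6$. So the second eigenvalue of $Q_a$ is at most $0.7/(1-\eta)\le3/4$, which proves the first inequality.

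On $\mathcal U$ we have $D(h)\le2\eta\|h\|^2$, hence $\|h-\Pi h\|\le2\sqrt\eta\|h\|$. Since $\mathcal U$ and the range of $\Pi$ both have dimension $B$, their projections differ by at most $2\sqrt\eta$ in norm. This proves the second inequality. Taking $h=1$ shows that the complement of the wells has mass at most $8\eta$.

Let $e_a=1_{A_a}/\sqrt{m(A_a)}$. Its component orthogonal to $\varphi_a$ has squared norm at most $\eta/0.3$, so $\|e_a-\varphi_a\|^2\le7\eta$. Hence $m(A_a\setminus\mathsf C_a)\le28\eta\,m(A_a)$. Both remaining claims follow, since $e_a^2\le4\varphi_a^2$ on $\mathsf C_a$. □

Define $\vartheta$ by $1+\vartheta=(1+\kappa)/(1-\eta)$, so that $\vartheta\le C\theta$.

**Lemma B.5** (Nearly superharmonic functions). *Let $f>0$ have bounded logarithm and satisfy $Pf\le(1+\kappa)f$. On $A_a$, let $F$ be the multiple of $f/\varphi_a$ with $\mathbb E_{\pi_a}\log F=0$. Then, for $s\ge8$,*

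$$\mathbb E_{\pi_a}(\log F)^2\le4\vartheta,\qquad \mathbb E_{\pi_a}\min(F,s)\le s^{16\vartheta},\qquad \pi_a(F>s)\le16\vartheta s^{16\vartheta-1}.$$

*Proof.* We have $Q_aF\le(1+\vartheta)F$. Reversibility and $\cosh t\ge1+t^2/2$ give

$$1+D_a(\log F)\le\mathbb E_{\pi_a}[Q_aF/F]\le1+\vartheta.$$

The first claim now follows from (8).

Put $h=\min(F,s)$ and $U(s)=\mathbb E_{\pi_a}h$. Then $Q_ah\le(1+\vartheta)h$, so

$$D_a(h)=\mathbb E_{\pi_a}[(s-h)(Q_ah-h)]\le\vartheta sU(s).$$

The first claim gives $\pi_a(F>2)\le1/4$, and hence $U(s)\le2+s/4\le s/2$. It follows that

$$\tfrac14s^2\,\pi_a(F>s)\le\mathrm{Var}_{\pi_a}h\le4\vartheta sU(s).$$

Thus $U'(s)=\pi_a(F>s)\le16\vartheta U(s)/s$ almost everywhere. The bound $e^t\le1+t+4t^2$ for $t\le\log8$ gives $U(8)\le1+16\vartheta\le8^{16\vartheta}$. Integrating proves the second claim, and the last display gives the third. □

### B.4 Proof of Theorem 4.1

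Lemma B.2 supplies the wells. Fix $x,y$ and take $f,g$ as in Lemma B.3. Jensen's inequality gives

$$\chi_a(x)\chi_a(y)\le\mathbb E_{\pi_a}[fg/\varphi_a^2]=\int_{A_a}fg\,dm.$$

Summing over $a$ proves $\widehat k\le k_T$.

For the lower bound, put $H=\sqrt{fg}/\varphi_a$ on $A_a$, with mean $\bar H_a$ and variance $V_a$ under $\pi_a$. Lemma B.5, applied to $f$ and $g$, gives $\mathrm{Var}_{\pi_a}\log H\le4\vartheta$. We claim that

$$\chi_a(x)\chi_a(y)=\exp(2\mathbb E_{\pi_a}\log H)\ge(1-8\vartheta)\bar H_a^2-16V_a.\tag{9}$$

This is immediate if $v:=V_a/\bar H_a^2>1/16$. Otherwise, let $Y=\log(H/\bar H_a)$ and $t=-\mathbb EY=\mathbb E\Psi(e^Y)\ge0$. By Chebyshev's inequality, the events $Y\ge-\log2$ and $Y\le-t+\sqrt{8\vartheta}$ have probabilities at least $3/4$ and $1/2$. They intersect, so $t\le\log2+\sqrt{8\vartheta}\le1$.

Since $2\Psi(e^Y)\le Y^2+(e^Y-1)^2$, we get $2t\le t^2+4\vartheta+v$. Hence $t\le4\vartheta+v$, and $e^{-2t}\ge1-2t$ proves (9).

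Let $r=\mathrm{dist}(\sqrt{fg},\mathcal U)$. Because $\bar H_a=\langle\sqrt{fg},\varphi_a\rangle$, we have $\sum\bar H_a^2=k_T(x,y)-r^2$ and $\sum V_a\le r^2$. Equations (5) and (8) give $r^2\le C\theta k_T(x,y)$. Summing (9) proves (3).

Finally, apply Lemma B.1 with $z=\log(k_T/\widehat k)\in[0,C\theta]$ and $Z=1$. □

### B.5 Proofs of Theorems 5.1 and 5.2

By Jensen's inequality,

$$\frac{\chi_j(x')}{\chi_j(x)}\le\int\frac{k_{T/2}(x',z)}{k_{T/2}(x,z)}\,\pi_j(dz).$$

Integrating against $P(x,dx')$ and using (5) gives $P\chi_j\le(1+\kappa)\chi_j$. Also, $\log\chi_j$ has oscillation at most $\Lambda$. On $A_a$, put

$$\beta=\log\varphi_a-\mathbb E_{\pi_a}\log\varphi_a,\qquad F_{aj}=\chi_je^{-\beta}/\bar\chi_{aj}.$$

Lemma B.5 applies to every $F_{aj}$.

For bounded endpoint potentials $u,v$, define

$$H_j(x)=\frac{\chi_j(x)e^{-u(x)}}{\bar\chi_{q(x)j}},\qquad H_j'(y)=\frac{\chi_j(y)e^{-v(y)}}{\bar\chi_{q(y)j}}.$$

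On $\mathsf C_a\times\mathsf C_b$, the residual $z=\log(k_T/W_{ab})-u(x)-v(y)$ satisfies

$$e^z=\frac{k_T}{\widehat k}\sum_jt_jH_j(x)H_j'(y),\qquad t_j=\frac{\bar\chi_{aj}\bar\chi_{bj}}{W_{ab}}.\tag{10}$$

Here $\sum t_j=1$ and $1\le k_T/\widehat k\le1+C\theta$.

*Proof of Theorem 5.1.* Let $R=2B^2\ge8$. On $A_a$, define the common truncation $\ell=\log_+(\max_jF_{aj}/R)$. Since $16\vartheta\le1/2$, Lemma B.5 gives

$$\mathbb E_{\pi_a}\ell\le B\int_R^\infty16\vartheta s^{-3/2}\,ds\le23\vartheta.$$

Moreover, $F_{aj}e^{-\ell}\le\min(F_{aj},R)$ and $\mathbb E_{\pi_a}\log F_{aj}=0$. Therefore

$$\mathbb E_{\pi_a}\Psi(F_{aj}e^{-\ell})\le R^{16\vartheta}-1+23\vartheta\le C\theta\log B.\tag{11}$$

Let $G$ witness the warmth of $\mu$. Choose $u=\beta+\ell$ on $G$ and $u=\Lambda$ elsewhere. On $G\cap\mathsf C_a$ we have $H_j=F_{aj}e^{-\ell}$ and, by Lemma B.4, $\mu_a\le8M\pi_a$. Off $G$ we have $e^{-2\Lambda}\le H_j\le1$. For each cell of positive $\mu$-mass, (11) now gives

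$$\mathbb E_{\mu_a}\Psi(H_j)\le\varepsilon_a:=CM\theta\log B+2\Lambda\mu_a(G^c),\qquad \mathbb E_{\mu_a}H_j\le3.$$

The second bound uses $t\le2+2\Psi(t)$ on $G$, together with $M\theta\log B\le c$. Choose $v$ and $\varepsilon_b'$ in the same way for $\nu$.

The function $\Psi$ is convex, and $(t-1)^2\le6\Psi(t)$ on $(0,3]$. Hence $(\mathbb E_{\mu_a}H_j-1)^2\le6\varepsilon_a$. Under the product law $\mu_a\otimes\nu_b$,

$$\mathbb E\Psi(H_jH_j')=\mathbb E\Psi(H_j)+\mathbb E\Psi(H_j')+(\mathbb EH_j-1)(\mathbb EH_j'-1)\le4(\varepsilon_a+\varepsilon_b').$$

Now use (10), convexity, and $\Psi(rt)\le\Psi(t)+(r-1)t$ for $r\ge1$. They give

$$\mathbb E_{\mu_a\otimes\nu_b}\Psi(e^z)\le4(\varepsilon_a+\varepsilon_b')+C\theta.$$

Averaging over the coarse coupling yields

$$\mathbb E_{\widehat\gamma}\Psi(e^z)\le CM\theta\log B+16\Lambda\tau.$$

Finally, $H_j,H_j'\le R$, so $z\le1+2\log R\le C\log B$. Lemma B.1 proves both bounds. □

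*Proof of Theorem 5.2.* Put $r^2=32B\vartheta/\alpha\le1$, and let

$$\mathsf C_a'=\{x\in\mathsf C_a:\ \max_j|\log F_{aj}(x)|\le r\}.$$

Lemmas B.4 and B.5 bound the discarded fraction by $8B\cdot4\vartheta/r^2=\alpha$. Take $u=v=\beta$ on the retained states. There (10) gives $|z|\le2r+C\theta$. Lemma B.1 bounds both divergences by $C(r^2+\theta^2)\le CB\theta/\alpha$. □

### B.6 Proof of Theorem 5.3

**A common construction.** Let $n=B-1$. Take a finite set $V$ and a symmetric irreducible stochastic matrix $Q$ on $V$, with second largest eigenvalue $1-g$. Let $e(v,\cdot)$ be probability laws on $[n]$ whose supports cover $[n]$. On $V\sqcup[n]$, use the jump rates

$$v\to v':\ Q(v,v'),\qquad v\to i:\ \zeta e(v,i),\qquad i\to v:\ \varepsilon e(v,i).$$

This chain is irreducible and reversible, with $m(v)\propto\varepsilon$ and $m(i)\propto\zeta$. Fix all other data, set $T=\varepsilon^{-1/2}$, and let $\varepsilon\to0$.

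The limiting generator is block triangular, so $\lambda_B\to\zeta$ and $\lambda_{B+1}\to\zeta+g$. Any two states are joined by a path with at most one jump of rate proportional to $\varepsilon$. Thus $\inf k_1=\Omega(\varepsilon)$ and $\sup k_1=O(1/\varepsilon)$, which gives $\Lambda=O(\log(1/\varepsilon))$. Consequently,

$$\delta,\ \theta\longrightarrow\frac{\zeta}{\zeta+g}.\tag{12}$$

We have $\mathrm{esc}(V)\le\zeta/\lambda$ and $\mathrm{esc}(\{i\})\to0$. So $V$ and the $n$ singletons form a well system for small $\varepsilon$. The restriction of $P$ to $V$ tends to a multiple of a positive symmetric stochastic matrix. Its top eigenfunction therefore tends to a constant, and the cells coincide with these wells.

The probability of a return from $[n]$ before time $T$ tends to zero. Hence

$$P_T(v,i)\longrightarrow h_v(i):=\sum_{j\ge0}\frac{\zeta}{(1+\zeta)^{j+1}}(Q^je)(v,i)>0.\tag{13}$$

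By Lemma B.1, bridges from $V$ to $[n]$ converge to those of the kernel $h$, uniformly in the endpoints.

**Part (a).** There are a universal $\rho\in(0,1)$ and arbitrarily large 4-regular graphs whose nontrivial random-walk eigenvalues lie in $[-\rho,\rho]$ (Hoory et al., 2006). Let $Q$ be the walk on such a graph, so that $1-\rho\le g\le2$. Choose $\zeta$ with $\zeta/(\zeta+g)=d/2$. Then $cd\le\zeta\le2d$, and $\theta\le d$ for small $\varepsilon$.

Give each vertex an independent uniform label $\ell(v)\in[n]$, and let $e(v,\cdot)$ be the point mass at that label. Put $r=\lfloor(\log n)/8\rfloor$ and

$$\omega_v=\sum_{r\le j<2r}\frac{\zeta}{(1+\zeta)^{j+1}}Q^j(v,\cdot).$$

Since $2\zeta r\le1/2$, the total mass $a$ of $\omega_v$ satisfies $a\ge\zeta r/2\ge cd\log B$. Its support has at most $4^{2r}\le\sqrt n$ points. For large $|V|$, its atoms are at most $a(\rho^r+1/|V|)\le2a\rho^r$.

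For $H\subset[n]$ with $|H|\le n^{3/4}$, call $v$ *$H$-bad* if $\omega_v(\ell^{-1}H)>a/2$. This mass has mean at most $a/4$. Hoeffding's inequality therefore bounds the probability of being $H$-bad by

$$p=\exp(-\rho^{-r}/16).$$

The event depends only on labels within distance $2r$ of $v$. With $n$ fixed, the variance of the fraction of $H$-bad vertices thus tends to zero as $|V|\to\infty$. There are finitely many sets $H$. We can therefore fix a graph and a labeling that uses every label and has $H$-bad fraction at most $2p$ for every $H$.

Let $\mu$ be uniform on $V$, and let $\nu=\sum_v\mu(v)h_v$. Both are $(1,0)$-warm. The limiting bridge is $\gamma^0(v,i)=\mu(v)h_v(i)$. Fix $\varepsilon$ small enough for all the preceding conclusions and for $\|\gamma^\star-\gamma^0\|_{\rm TV}\le a/20$.

Consider any conditional lift through at most $1/(4p)$ cells. This number exceeds $\exp(B^c)$. The lift has the form $\widehat\gamma(v,i)=\mu(v)\sigma_{q(v)}(i)$ for probability vectors $\sigma_b$. Define

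$$H_b=\{i:\ \sigma_b(i)>n^{-3/4}\},\qquad \mathcal E=\{(v,i):\ i\in\ell(\operatorname{supp}\omega_v)\setminus H_{q(v)}\}.$$

Then $\widehat\gamma(\mathcal E)\le n^{-1/4}$. Each $H_b$ has at most $n^{3/4}$ elements, so at least half of the vertices are bad for none of these sets. Hence $\gamma^0(\mathcal E)\ge a/4$, and $\gamma^\star(\mathcal E)\ge a/5$.

Write $s=\gamma^\star(\mathcal E)$ and $t=\widehat\gamma(\mathcal E)$. Since $d\ge B^{-1/8}$, we have $s/t\ge cB^{1/8}$. For large $B$, data processing gives

$$\|\widehat\gamma-\gamma^\star\|_{\rm TV}\ge\frac s2,\qquad \mathrm{KL}(\widehat\gamma\|\gamma^\star)\ge(\sqrt s-\sqrt t)^2\ge\frac s2,\qquad \mathrm{KL}(\gamma^\star\|\widehat\gamma)\ge s\log\frac st-s\ge cs\log B.$$

Since $s\ge cd\log B$, this proves (a).

**Part (b).** Let $V$ consist of all $s$-element subsets of $[n]$. Let $Q$ resample uniformly from $V$, so that $g=1$, and let $e(v,\cdot)$ be uniform on $v$. Take $\zeta=s/n$. By (12), $\theta\to s/(n+s)<s/B$. By (13),

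$$h_v(i)=\frac{1+1_{\{i\in v\}}}{n(1+\zeta)}.$$

At least $\frac12\binom ns$ states of $V$ are retained, as are all the singleton wells. Two distinct retained states $v,v'\in V$ must therefore share a cell. Choose $i\in v\setminus v'$ and $i'\in v'\setminus v$, and take the endpoints uniform on $\{v,v'\}$ and $\{i,i'\}$.

Every conditional lift for this query is the product law. The limiting kernel has cross-ratio $4$, so its bridge gives mass $2/3$ to $\{(v,i),(v',i')\}$, whereas the product law gives $1/2$. The total-variation error tends to $1/6$, and exceeds $1/7$ for small $\varepsilon$, uniformly over these queries. □
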